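\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proc}{Procedure}[section]

\def\R{{\mathbb{R}}}
\def\Q{{\mathbb{Q}}}
\def\Z{{\mathbb{Z}}}
\def\N{{\mathbb{N}}}
\def\A{{\mathcal{A}}}
\def\I{{\mathcal{I}}}
\def\cD{{\mathcal{D}}}
\def\cN{{\mathcal{N}}}
\def\dd{{\mathrm{d}}}
\def\ii{{\mathrm{i}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf Undecidability of Costa-Type Integral Inequalities\\
in High Dimension or High Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Costa's entropy power inequality and its higher order analogues lead to
inequalities $\int E/p_t^{2m-1}\,\dd x\ge0$, where $p_t$ is an $n$-dimensional
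density evolving under the heat flow and $E$ is a polynomial in $p_t$ and its
derivatives whose monomials have degree $2m$ and total order $2m$.
Guo, Yuan and Gao gave a semidefinite programming procedure which searches for
proofs of such inequalities but may fail.
In this paper, we ask whether any algorithm decides them.
We prove that for all but finitely many pairs $(m,n)$ with $m\ge2$, none does:
validity of forms with integer coefficients is co-r.e.-complete.
This includes $m=2$, the order of Costa's inequality, in every sufficiently large
dimension, and $n=1$ at every sufficiently large order.
At sufficiently large orders, the problem remains undecidable in every dimension
for rotation invariant forms and log-concave densities.
We also show that for $m\ge2$ and $n\ge38$ the cone of valid forms is not
semialgebraic, so that no single semidefinite program describes it.
\end{abstract}

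\section{Introduction}

Costa's {\em entropy power inequality (EPI)}~\cite{Costa1985} strengthens
Shannon's EPI~\cite{Shannon1948} when one of the two summands is Gaussian.
Its proof, by differentiation along the heat flow and integration by parts,
is the model for many later information inequalities.

Let $X$ be a random vector in $\R^n$ with a density, and let $X_t=X+Z_t$, where
$t>0$ and $Z_t\sim N(0,tI)$ is independent of $X$.
Write $\gamma_t$ for the density of $Z_t$, $p_t$ for the density of $X_t$, and
$H(X_t)=-\int p_t\log p_t$ for the differential entropy.
Costa's EPI says that $e^{2H(X_t)/n}$ is concave in $t$.
Cheng and Geng~\cite{Cheng2015} considered the inequalities
$$D(m,n):\quad (-1)^{m+1}\frac{\dd^m}{\dd t^m}H(X_t)\ge0,$$
and proved $D(3,1)$ and $D(4,1)$.
Zhang, Anantharam and Geng~\cite{ZAG2018} used linear matrix inequalities to treat
log-concave densities.
Guo, Yuan and Gao~\cite{GYG2020} proved $D(3,n)$ for $n=2,3,4$.
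Recently, Gu and Sellke~\cite{GS2026} disproved $D(5,1)$, and log-concave
counterexamples of higher order were obtained in \cite{GS2026,ZFGW2026}.

The method of \cite{GYG2020} applies to a whole class of inequalities.
A $2m$th-order {\em differential form} is a real polynomial $E$ in $p_t$ and its
space derivatives, each monomial of which has degree $2m$ and contains $2m$
differentiations in total. We call $E$ {\em valid} if
\begin{equation}\label{eq-valid}
\I_E(p_t):=\int_{\R^n}\frac{E}{p_t^{2m-1}}\,\dd x\ge0
\qquad\hbox{for all $X$ and all $t>0$,}
\end{equation}
and we call \eqref{eq-valid} a {\em Costa-type inequality of order $m$}.
Each $D(m,n)$ is of this type, and Costa's EPI follows from one of order two.
Procedure 2.1 of \cite{GYG2020} takes a form as input and uses semidefinite
programming (SDP) to write it as a sum of squares plus {\em constraints}, that is,
forms with zero integral.
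Its authors do not call it an algorithm, since it may fail, and they propose to
strengthen it by finding more constraints. This suggests the following question.

\medskip\noindent
{\bf Question.} For given $m$ and $n$, is there any algorithm which decides whether
a $2m$th-order differential form with integer coefficients is valid?
\medskip

For fixed $(m,n)$ the valid forms are a convex cone in a finite dimensional space,
and for $m=1$ the answer is yes (Section \ref{sec-pre}).
In this paper, we show that the answer is no for all but finitely many of the
other pairs.

Let $Q_1,\ldots,Q_\ell$ be integer polynomials of degree at most two in $k\ge1$
variables, and put
\begin{equation}\label{eq-A}
\begin{array}{l}
\A=\{a_1:\ (a_1,\ldots,a_k)\in\Z^k,\ Q_i(a_1,\ldots,a_k)=0,\ i=1,\ldots,\ell\},\\[0.1cm]
N=11k+2\ell+26.
\end{array}
\end{equation}
Every recursively enumerable (r.e.) subset of $\N$ is such a set $\A$.
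We say that three $2m$th-order forms $E_0,E_1,E_2$ with integer coefficients
{\em encode} $\A$ in dimension $n$ if
$$E(a)=E_0+aE_1+a^2E_2$$
is invalid for every $a\in\A$ and valid for every real $a$ with $\dist(a,\A)\ge1/2$.
For an integer $a$, the form $E(a)$ is then valid if and only if $a\notin\A$.

\begin{theorem}\label{th-1}
For every $m\ge2$ and $n\ge N+1$, there are three $2m$th-order forms which encode
$\A$ in dimension $n$. They contain no derivatives of order higher than two.
\end{theorem}

The forms in Theorem \ref{th-1} treat the coordinates differently.
We call $E$ {\em isotropic} if $E/p_t^{2m}$ is a linear combination of complete
contractions of products of the tensors $\nabla^j\log p_t$, $j\ge1$.
Such a form is rotation invariant and is given by one formula in all dimensions,
as is the case for $D(m,n)$.

\begin{theorem}\label{th-2}
For every $m\ge(72N+358)(216N+1070)$, there are three isotropic $2m$th-order forms
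which encode $\A$ in every dimension $n\ge1$.
For $a\in\A$ and every $n$, the inequality \eqref{eq-valid} for $E(a)$ is violated
by some $X$ with a log-concave density.
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For all but finitely many pairs $(m,n)$ with $m\ge2$, validity of
$2m$th-order integer forms in dimension $n$ is co-r.e.-complete, and hence undecidable.
\item[(ii)] There is an $m_0$ such that, for every $m\ge m_0$ and $n\ge1$, the problem
is undecidable for isotropic forms, whether $X$ ranges over all densities or over
log-concave densities only.
\item[(iii)] The cone of valid forms is not semialgebraic if $m\ge2$ and $n\ge38$,
or if $m\ge3\cdot10^7$ and $n\ge1$.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Order $m$ & Dimension $n$ & Forms & Result\\
\hline
$1$ & any & all & decidable\\
$\ge2$ & $\ge38$ & all & not semialgebraic\\
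$\ge2$ & $\ge n_0$ & all & undecidable\\
$\ge m_0$ & any & isotropic & undecidable, also for log-concave $X$\\
\hline
\end{tabular}
\caption{The validity problem \eqref{eq-valid}; $m_0$ and $n_0$ are absolute constants}
\label{tab1}
\end{table}

The results are collected in Table \ref{tab1}. The proof has three ingredients.
First, we encode $\A$ in an integral inequality for $N$ unrelated functions, with a
constant that does not depend on $a$ or on the size of a possible solution.
Second, we realize these functions, up to signs, as partial derivatives of one
log-density, which gives Theorem \ref{th-1}.
Third, we show that finitely many fixed differential polynomials in a single function
of one variable can approximate arbitrary periodic functions simultaneously,
which gives Theorem \ref{th-2}.

The approach is inspired by Hatami and Norine~\cite{HN2011}, who used Hilbert's tenth
problem to show that linear inequalities between graph densities, another subject
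with a successful sum of squares method, are undecidable.
Undecidability for systems of algebraic differential equations goes back to
Ja\'skowski and Adler, see \cite{Adler1969,DL1989}, and the device of recognizing
integers through oscillating solutions belongs to that subject.
For joint entropies of discrete random variables, undecidability was proved by
Li~\cite{Li2023} for conditional inequalities, and very recently in
\cite{Chen2026,KLM2026} for unconditional ones.
Chen~\cite{Chen2026} also obtains a quadratic family spanned by three fixed expressions.
Those results concern other functionals and are not used here.
For integral inequalities like \eqref{eq-valid}, the earlier algorithmic work known to us
\cite{JM2006,ZAG2018,GYG2020,Fantuzzi2022} gives sufficient conditions.
The particular difficulty of \eqref{eq-valid} is that there is only one scalar unknown,
with no side conditions, no boundary, and no fixed scale of length or amplitude.

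Section 2 contains the encoding procedure.
Theorems \ref{th-1} and \ref{th-2} are proved in Sections 3 and 4.
Section 5 discusses consequences and limitations.
Three routine lemmas are proved in Appendix A.

\section{A procedure to encode Diophantine equations}

In this section, we attach to the set $\A$ in \eqref{eq-A} an integral inequality for
$N$ unknown functions.

\subsection{Preliminaries}\label{sec-pre}

Put $v=\log p_t$ and give $\partial^\alpha v$ the {\em weight} $|\alpha|\ge1$.
Each $\partial^\alpha v$ is an integer polynomial in the quotients
$\partial^\beta p_t/p_t$, homogeneous of weight $|\alpha|$, and conversely.
A monomial of weight $2m$ has at most $2m$ factors.
Hence the $2m$th-order forms are exactly the expressions $E=p_t^{2m}F$, where $F=F[v]$
is a polynomial in the derivatives of $v$, homogeneous of weight $2m$.
This correspondence preserves integrality of the coefficients, and
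$\I_E(p_t)=\int p_tF\,\dd x$.

{\em Periodic} means $2\pi$-periodic in each variable, and $\langle\cdot\rangle$ is the
mean over a period. The following three lemmas are proved in Appendix A.

\begin{lemma}\label{lm-int}
For every polynomial $F$ in the derivatives of $v$ of positive order, we have
$\int p_tF^2\,\dd x\le C(F,t)<\infty$, where the bound does not depend on the law of $X$.
\end{lemma}

\begin{lemma}\label{lm-per}
Let $q>0$ be smooth and periodic on $\R^n$, and let $X$ have density proportional to
$\gamma_\tau q$. With $t=1/\tau$ and $\theta=\tau/(\tau+t)$, we have
\begin{equation}\label{eq-pt}
p_t(x)=\gamma_{\tau+t}(x)\,\frac{(q*\gamma_{\theta t})(\theta x)}{\int\gamma_\tau q}.
\end{equation}
If $\langle qF[\log q]\rangle<0$, then the form $E=p_t^{2m}F$ is invalid.
\end{lemma}

\begin{lemma}\label{lm-re}
For each $(m,n)$, the set of invalid forms with integer coefficients is r.e.
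\end{lemma}

For $m=1$, we have $F=\sum_{i,j}(A_{ij}\partial_iv\,\partial_jv+B_{ij}\partial_i\partial_jv)$
with $A,B$ symmetric. Integration by parts gives
$\I_E(p_t)=\int p_t\,\nabla v^T(A-B)\nabla v\,\dd x$.
Testing with Gaussians shows that $E$ is valid if and only if $A-B$ is positive
semidefinite, which is decidable.

We use the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat1993}:
every r.e.\ subset of $\N$ is the set of values of the first unknown in the solutions,
in natural numbers, of some integer polynomial equation.
Write each unknown as a sum of four squares and introduce new unknowns for products.
This puts the set in the form \eqref{eq-A}.

\begin{proof}[Proof of Corollary \ref{cor} (i) and (ii) from the two theorems]
Let $\A$ be the halting set.
Only finitely many pairs $(m,n)$ with $m\ge2$ are covered by neither theorem.
For every covered pair, $a\mapsto E(a)$ is a many-one reduction of $\N\setminus\A$ to
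validity. Together with Lemma \ref{lm-re}, this proves (i).
Theorem \ref{th-2} gives the same reduction for both problems in (ii).
\end{proof}

\subsection{Construct the test polynomials}

Introduce $r=3k+8$ variables
$$z=(z^\circ,\rho,y_1,y_2,y_3,f),\qquad
z^\circ=(\omega_j,\alpha_j,\beta_j)_{j=0,\ldots,k},$$
and their derivatives $z'$. Write $y_0=\omega_0$, $y_4=f$ and $A_j=\alpha_j+\ii\beta_j$.
Let $\widetilde Q_i(\omega)=\omega_0^2Q_i(\omega_1/\omega_0,\ldots,\omega_k/\omega_0)$,
which is a quadratic form.
For a real parameter $a$, the {\em test polynomials} $e_1,\ldots,e_h$ are
\begin{align}
&\pm\omega_j',\quad \pm(\alpha_j'+\omega_j\beta_j),\quad \pm(\beta_j'-\omega_j\alpha_j)
 &&(0\le j\le k),\label{T1}\\
&\beta_j^2-\beta_0^2,\quad \omega_0^2-\alpha_j^2-\beta_j^2
 &&(1\le j\le k),\label{T2}\\
&\pm\widetilde Q_i(\omega),\quad \pm\omega_0(\omega_1-a\omega_0)
 &&(1\le i\le\ell),\label{T3}\\
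&|z^\circ|^2+2f^2-\rho^2,\quad f^2\pm\rho y_{i+1}-y_i^2
 &&(0\le i\le3).\label{T4}
\end{align}
Both signs are always included, so $h=8k+2\ell+17$ and $N=r+1+h$.
Each $e_i$ is a linear form in $z'$ plus a quadratic form in $z$.

To see their purpose, suppose that all $e_i\le0$ along a curve with $\omega_0\ne0$.
By \eqref{T1}, $A_j$ rotates with constant speed $\omega_j$.
By \eqref{T2}, $\beta_j$ vanishes whenever $\beta_0$ does, which forces
$\omega_j/\omega_0\in\Z$.
By \eqref{T3}, these integers show that $a\in\A$.
The tests \eqref{T4} make $f$ so small that this reasoning tolerates errors on the
scale of $f$.

\begin{lemma}\label{lm-model}
If $a\in\A$, there is a smooth periodic curve $z^*(\xi)$, whose last coordinate $f^*$ is
a positive constant, along which $e_i\le0$ for all $i$.
These inequalities remain true when $f^*$ is replaced by $-f^*$.
\end{lemma}
\begin{proof}
Take a solution $(a_1,\ldots,a_k)$ with $a_1=a$, and put
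$$\omega_0=1,\quad A_0=\max(1,|a_1|,\ldots,|a_k|)\,e^{\ii\xi},\qquad
\omega_j=a_j,\quad A_j=e^{\ii a_j\xi}\quad(j\ge1).$$
Since $|\sin a_j\xi|\le|a_j||\sin\xi|$, the tests \eqref{T1}--\eqref{T3} are nonpositive.
The norm $|z^\circ|$ is constant. Put $\rho=|z^\circ|+2\ge3$ and
$y_{i+1}=y_i^2/(2\rho)$ for $0\le i\le3$.
Then $0<f\le y_i/6\le1/6$ for $i\le3$, so the tests \eqref{T4} are nonpositive.
Changing the sign of $f$ only interchanges two tests.
\end{proof}

The following lemma is a quantitative converse. We write $e^+=\max(e,0)$.

\begin{lemma}\label{lm-gap}
There is $c>0$, depending only on $k$ and $Q_1,\ldots,Q_\ell$, with the following
property. Let $\dist(a,\A)\ge1/2$, and let $z:[0,8]\to\R^r$ be a smooth curve such that
$|f(0)|=1$ and the tests \eqref{T4} are at most $1$ at $\xi=0$. Then
$$\int_0^8\sum_{i=1}^h e_i^+(z,z')\,\dd\xi\ge c.$$
\end{lemma}
\begin{proof}
Constants $C$ depend only on $k$ and the $Q_i$.
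First consider any smooth curve $z^\circ$ on $[0,8]$ with $|\omega_0(0)|=1$.
Let $\sigma=|z^\circ(0)|\ge1$, and let $\delta$ be the integral over $[0,8]$ of the sum of
the positive parts of \eqref{T1}--\eqref{T3}.
We claim that, for a small enough $c\in(0,1/2]$,
\begin{equation}\label{eq-gap}
\delta\ge c\,\sigma^{-9}.
\end{equation}

Suppose not. The substitution $(\omega,\beta)\mapsto(-\omega,-\beta)$ permutes the tests,
so we may assume $\omega_0(0)=1$.
Put $\lambda_j=\omega_j(0)$ and
$\widehat A_j=\widehat\alpha_j+\ii\widehat\beta_j=A_j(0)e^{\ii\lambda_j\xi}$.
By \eqref{T1}, $|\omega_j-\lambda_j|\le\delta$ and
$\int_0^8|A_j'-\ii\omega_jA_j|\le\delta$. The equation
$$(A_j-\widehat A_j)'-\ii\omega_j(A_j-\widehat A_j)
=\ii(\omega_j-\lambda_j)\widehat A_j+(A_j'-\ii\omega_jA_j)$$
has an integrating factor of modulus one, so $|A_j-\widehat A_j|\le9\sigma\delta$.
Thus the forms \eqref{T2} and $\widetilde Q_i$ change by at most $C\sigma^2\delta$
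when $(\omega,A)$ is replaced by $(\lambda,\widehat A)$.
For $j\ge1$ and small $c$, it follows that
\begin{equation}\label{eq-three}
\begin{array}{c}
|Q_i(\lambda_1,\ldots,\lambda_k)|\le C\sigma^2\delta,\qquad
|A_j(0)|^2\ge1-C\sigma^2\delta\ge\frac14,\\[0.2cm]
\displaystyle\int_0^8(\widehat\beta_j^2-\widehat\beta_0^2)^+\,\dd\xi\le C\sigma^2\delta.
\end{array}
\end{equation}
At some point of $[0,8]$ we have $|\omega_0(\omega_1-a\omega_0)|\le\delta/8$.
Since $\omega_0\ge1/2$, at this point $|\omega_1/\omega_0-a|\le\delta/2$ and
$|\omega_1/\omega_0-\lambda_1|\le4\sigma\delta$. Hence
\begin{equation}\label{eq-a}
|\lambda_1-a|\le5\sigma\delta.
\end{equation}

The function $G=\widehat\beta_j^2-\widehat\beta_0^2$ satisfies $G\le\sigma^2$ and
$|G'|\le2\sigma^3$. If $\xi\in[0,2\pi]$ and $G(\xi)>0$, then $G\ge G(\xi)/2$ on the
interval $[\xi,\xi+G(\xi)/(4\sigma^3)]\subset[0,8]$.
By \eqref{eq-three}, therefore, $G\le C(\sigma^5\delta)^{1/2}$ on $[0,2\pi]$.
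As $\lambda_0=1$, the function $\widehat\beta_0$ vanishes at two points $\xi_0$ and
$\xi_0+\pi$ of $[0,2\pi]$. With $\vartheta=\arg\widehat A_j(\xi_0)$, we obtain
$$|\sin\pi\lambda_j|\le|\sin\vartheta|+|\sin(\vartheta+\pi\lambda_j)|
\le C(\sigma^5\delta)^{1/4}\le Cc^{1/4}/\sigma.$$
So an integer $a_j$ nearest to $\lambda_j$ satisfies $|a_j-\lambda_j|\le Cc^{1/4}/\sigma$.
Since $\deg Q_i\le2$ and $|\lambda|\le\sigma$, \eqref{eq-three} and \eqref{eq-a} give
$$|Q_i(a_1,\ldots,a_k)|\le Cc^{1/4},\qquad |a_1-a|\le Cc^{1/4}.$$
If $Cc^{1/4}<1/2$, the integers $Q_i(a_1,\ldots,a_k)$ vanish and $\dist(a,\A)<1/2$.
This contradiction proves \eqref{eq-gap}.

Now let $z$ be as in the lemma. At $\xi=0$, the assumption on \eqref{T4} gives
$$|z^\circ|^2+1\le\rho^2,\qquad |y_{i+1}/\rho|\le|y_i/\rho|^2\quad(0\le i\le3).$$
With $R=|\omega_0(0)|$, we get $1/|\rho(0)|\le(R/|\rho(0)|)^{16}$. Hence $R>0$ and
$$R\ge(|\rho(0)|/R)^{15}\ge\sigma^{15}\ge1,\qquad\hbox{where }\sigma=|z^\circ(0)|/R.$$
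Apply \eqref{eq-gap} to the curve $\xi\mapsto z^\circ(\xi/R)/R$.
This rescaling multiplies each test by $R^{-2}$, so
$\int_0^{8/R}\sum_ie_i^+(z,z')\,\dd\xi\ge Rc\sigma^{-9}\ge c$.
\end{proof}

\subsection{The encoding procedure}

We now combine the tests into one polynomial.

\begin{proc}\label{proc}
{\rm Input}: the polynomials $Q_1,\ldots,Q_\ell$ and an integer $\nu\ge2$.

{\rm Output}: an integer polynomial $L_\nu(u,\zeta,\zeta')$ in $u\in\R$,
$\zeta,\zeta'\in\R^N$ and the parameter $a$.
\end{proc}

{\bf Step 1}. Form the tests \eqref{T1}--\eqref{T4}.
Introduce slack variables $b_0,\ldots,b_h$ and put $\zeta=(z,b_0,b_1,\ldots,b_h)$.
Thus $f=\zeta_r$.

{\bf Step 2}. Put
$$\Phi=f'^2+f^2u^2+f^2b_0^2+\sum_{i=1}^h(e_i+b_i^2-b_0^2)^2.$$

{\bf Step 3}. With $c$ from Lemma \ref{lm-gap}, choose $\eta_0>0$ and an integer $K$
such that
$$\sqrt{8\eta_0}\le\tfrac14,\qquad h(\sqrt{8\eta_0}+4\eta_0)<c,\qquad
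K\ge4+4^{\nu+1}/\eta_0.$$

{\bf Step 4}. Return $L_\nu=f^{2\nu-4}(K\Phi-f^4)$.

\medskip
The polynomial $L_\nu$ has degree two in $a$. It is homogeneous of weight $2\nu$ if $u$
and $\zeta$ have weight one and $\zeta'$ has weight two.

The slack $b_0$ costs nothing where $f=0$.
More precisely, let $z$ be a smooth curve with constant $f$, let $b_0$ be a constant with
$b_0^2>e_i$ along $z$ for all $i$, and let $b_i=\pm(b_0^2-e_i)^{1/2}$.
Then $\zeta$ is smooth and
\begin{equation}\label{eq-slack}
L_\nu(0,\zeta,\zeta')=f^{2\nu-2}(Kb_0^2-f^2).
\end{equation}
On the other hand, $e_i\le|e_i+b_i^2-b_0^2|+b_0^2$ for all values of the variables, so
\begin{equation}\label{eq-e}
e_i^+\le\sqrt\Phi+\Phi/f^2\qquad\hbox{if } f\ne0.
\end{equation}

The following lemma will give validity in both theorems.

\begin{lemma}\label{lm-sound}
Let $\dist(a,\A)\ge1/2$. Let $V$ be a complete smooth vector field on $\R^n$, and let
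$P:\R^n\to[0,\infty)$ and $\zeta:\R^n\to\R^N$ be smooth.
On the set $\{P>0\}$, put $\zeta'=V\cdot\nabla\zeta$ and $u=\dv(PV)/P$. Then
$$\int_{\{P>0\}}Pf^{2\nu}\,\dd x\le K\int_{\{P>0\}}Pf^{2\nu-4}\Phi\,\dd x.$$
\end{lemma}
\begin{proof}
Let $\Omega=\{P>0,\ \Phi<f^4/4\}$.
On $\{P>0\}\setminus\Omega$ we have $f^{2\nu}\le4f^{2\nu-4}\Phi$, so it remains to bound
the integral over $\Omega$.

Let $\psi_s$ be the flow of $V$ and $J_s=\det D\psi_s>0$.
Fix $x\in\Omega$, put $\kappa=|f(x)|>0$, and define
$$\widetilde\zeta(\xi)=\frac{\zeta(\psi_{\xi/\kappa}x)}{\kappa},\qquad
\widetilde P(\xi)=\frac{P(\psi_{\xi/\kappa}x)J_{\xi/\kappa}(x)}{P(x)}.$$
While $\widetilde P>0$, Liouville's formula gives
$(\log\widetilde P)'=u(\psi_{\xi/\kappa}x)/\kappa$. By homogeneity,
$$\widetilde\Phi(\xi):=\Phi\big((\log\widetilde P)',\widetilde\zeta,\widetilde\zeta'\big)
=\kappa^{-4}\Phi(\psi_{\xi/\kappa}x).$$
We have $|\widetilde f(0)|=\widetilde P(0)=1$ and $\widetilde\Phi(0)<1/4$.
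By \eqref{eq-e}, all tests along $\widetilde\zeta$ are at most $1$ at $\xi=0$.

Let $T\in(0,8]$ be maximal such that $|\widetilde f|$ and $\widetilde P$ lie in $[1/2,2]$
on $[0,T]$, and let $\eta=\int_0^T\widetilde\Phi$.
By the Cauchy--Schwarz inequality and \eqref{eq-e}, on $[0,T]$ we have
$$|\widetilde f-\widetilde f(0)|\le\sqrt{8\eta},\qquad
|\log\widetilde P|\le2\sqrt{8\eta},\qquad
\int_0^T\sum_ie_i^+\,\dd\xi\le h(\sqrt{8\eta}+4\eta).$$
If $\eta\le\eta_0$, the first two bounds force $T=8$, and then the third contradicts
Lemma \ref{lm-gap}. So $\eta>\eta_0$, and
$\int_0^T\widetilde P|\widetilde f|^{2\nu-3}\widetilde\Phi\,\dd\xi\ge4^{1-\nu}\eta_0$.

Let $G_s$ equal $P|f|^{2\nu-3}\Phi$ on $\{P>0,\ s|f|\le16\}$ and zero elsewhere.
For $0\le s\le T/\kappa$ we have $s|f(\psi_sx)|\le16$.
Substituting $\xi=\kappa s$ in the last integral gives
$$P(x)f(x)^{2\nu}\le\frac{4^{\nu-1}}{\eta_0}\int_0^\infty G_s(\psi_sx)J_s(x)\,\dd s
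\qquad(x\in\Omega).$$
Integrate in $x$, use Tonelli's theorem, and change variables $y=\psi_sx$:
$$\int_\Omega Pf^{2\nu}\,\dd x
\le\frac{4^{\nu-1}}{\eta_0}\int_{\R^n}\int_0^\infty G_s(y)\,\dd s\,\dd y
\le\frac{4^{\nu+1}}{\eta_0}\int_{\{P>0\}}Pf^{2\nu-4}\Phi\,\dd y.$$
The choice of $K$ completes the proof.
\end{proof}

\subsection{An illustrative example}

Take $k=1$ and $\ell=0$, so that $\A=\Z$. Then $r=11$, $h=25$ and $N=37$.
The tests ask for a rotation of speed $a$ whose imaginary part vanishes at all zeros of
a sinusoid of frequency one. This is possible for integers $a$ and impossible for
$a\in\Z+\frac12$.

\begin{proof}[Proof of Corollary \ref{cor} (iii) from the two theorems]
For this example, Theorem \ref{th-1} applies when $m\ge2$ and $n\ge38$, and
Theorem \ref{th-2} applies when $m\ge3022\cdot9062$, a number less than $3\cdot10^7$.
In both cases, the set $\{a\in\R: E(a)\hbox{ is valid}\}$ contains $\Z+\frac12$ and is
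disjoint from $\Z$. So it is not a finite union of points and intervals.
It is the preimage of the cone of valid forms under a polynomial map, and hence that
cone is not semialgebraic.
\end{proof}

\section{Inequalities in high dimension}

In this section, we prove Theorem \ref{th-1}. Fix $m\ge2$ and $n\ge N+1$.

\subsection{Construct the forms}

Apply Procedure \ref{proc} with $\nu=m$, substitute
$$u=\partial_nv,\qquad \zeta_j=\partial_jv,\qquad
\zeta_j'=\partial_n\partial_jv\qquad(1\le j\le N)$$
in $L_m$, and call the result $F$. It is homogeneous of weight $2m$.
So $E(a)=p_t^{2m}F=E_0+aE_1+a^2E_2$, where the $E_i$ are $2m$th-order integer forms
containing derivatives of order at most two.

If $\dist(a,\A)\ge1/2$, apply Lemma \ref{lm-sound} with $P=p_t$ and $V=(0,\ldots,0,1)$.
Both integrals are finite by Lemma \ref{lm-int}, so $\int p_tF\ge0$ and $E(a)$ is valid.

\subsection{Construct the counterexample}

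Let $a\in\A$. We cannot make $(\partial_1v,\ldots,\partial_rv)$ equal to the curve
$z^*(x_n)$ of Lemma \ref{lm-model}, because a derivative of a periodic function has
mean zero in its own direction. Instead, we let each derivative oscillate between two
opposite values, and we turn off $f$ whenever the signs are wrong.
This is a lamination in the sense of the calculus of variations~\cite{Muller1999}.
Widely separated frequencies are used in the same way in Bourgain's transference of
martingales to the torus~\cite{Bourgain1983}.

Call $s=(s_1,\ldots,s_N)\in\{\pm1\}^N$ {\em good} if $s_1=\cdots=s_{r-1}=1$.
For every $s$, define a periodic curve $z^s$ by
$$z_j^s=s_jz_j^*\quad(j<r),\qquad
f^s=\begin{cases}s_rf^*&\hbox{if $s$ is good},\\ 0&\hbox{otherwise}.\end{cases}$$
Choose $b>0$ with $Kb^2<(f^*)^2$, and choose $B>0$ such that $B^2$ exceeds all tests along
all the curves $z^s$. Put $b_0^s=s_{r+1}b$ if $s$ is good and $b_0^s=s_{r+1}B$ otherwise.
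Finally put
$$b_i^s=s_{r+1+i}\big((b_0^s)^2-e_i(z^s,(z^s)')\big)^{1/2}\qquad(1\le i\le h).$$
The radicands are positive, by Lemma \ref{lm-model} when $s$ is good and by the choice of
$B$ otherwise. We obtain smooth periodic curves $\zeta^s$.
By \eqref{eq-slack}, the number
$$\Lambda(s)=\big\langle L_m(0,\zeta^s,(\zeta^s)')\big\rangle$$
is negative for good $s$ and zero for all other $s$.
So its average over $\{\pm1\}^N$ is negative.

By construction, the coordinates have the triangular form
$$\zeta_j^s(\xi)=s_jB_j(\xi;s_1,\ldots,s_{j-1}).$$
Extend each $B_j$ to be affine in each of $s_1,\ldots,s_{j-1}$.
This defines $\zeta^s$ for $s\in[-1,1]^N$, and $\Lambda$ becomes a polynomial in $s$.
Let $\phi$ be a periodic primitive of $y\mapsto\tanh(\kappa\sin y)$.
As $\kappa\to\infty$, $\phi'$ tends to the sign of $\sin y$.
By bounded convergence, we can fix $\kappa$ so that
$$\Lambda_0:=\frac1{(2\pi)^N}\int_{[0,2\pi]^N}
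\Lambda(\phi'(x_1),\ldots,\phi'(x_N))\,\dd x_1\cdots\dd x_N<0.$$

For a positive integer $M$, define the smooth periodic function
$$v_M(x)=\sum_{j=1}^NM^{-j}\phi(M^jx_j)\,
B_j\big(x_n;\phi'(Mx_1),\ldots,\phi'(M^{j-1}x_{j-1})\big),$$
and put $s(x)=(\phi'(Mx_1),\ldots,\phi'(M^Nx_N))$.
The $i$th term of $v_M$ does not depend on $x_j$ when $i<j\le N$, and its
$x_j$-derivative is $O(M^{j-i})$ when $i>j$. Hence, uniformly in $x$,
$$\begin{array}{ll}
v_M=O(1/M),&\partial_jv_M=\zeta_j^{s(x)}(x_n)+O(1/M),\\[0.1cm]
\partial_nv_M=O(1/M),\quad&\partial_n\partial_jv_M=(\zeta_j^{s(x)})'(x_n)+O(1/M).
\end{array}$$
If $x$ is uniform on the torus, then $Mx_1,\ldots,M^Nx_N,x_n$ are independent and uniform
modulo $2\pi$. Therefore $\langle e^{v_M}F[v_M]\rangle\to\Lambda_0<0$ as $M\to\infty$.
By Lemma \ref{lm-per} with $q=e^{v_M}$, the form $E(a)$ is invalid.
Theorem \ref{th-1} is proved.

\section{Inequalities of high order}

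In this section, we prove Theorem \ref{th-2}.
There may now be only one coordinate, so all the unknowns must be read from a single
function of one variable.

\subsection{Compute the decoding polynomials}

Let $d=3N+14$.

\begin{lemma}\label{lm-dec}
There are integer polynomials $Y_0,\ldots,Y_{N+2}$ in $g,g',g'',\ldots$, all of whose
monomials have degree $4d+4$ and total order $8d+4$, with the following property.
As $g$ ranges over the smooth periodic functions of mean zero, the curves
$(Y_0[g],\ldots,Y_{N+2}[g])$ are dense, in the $C^2$ norm, among all smooth periodic
curves in $\R^{N+3}$.
\end{lemma}

The idea is amplitude modulation. Each target is carried by its own harmonic of a strong
signal $\cos M\xi$. The polynomials cannot depend on $M$, so $M$ is recovered from $g$ by
the energy separation formula of Maragos, Kaiser and Quatieri~\cite{MKQ1993}.

\begin{proof}
For $j=2,\ldots,N+5$, Hermite interpolation gives a rational polynomial
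$c_j(y)=\sum_{l=0}^{2d+1}c_{j,l}y^l$ such that, for $i=\pm1,\ldots,\pm(N+5)$,
\begin{equation}\label{eq-herm}
c_j(i)=\delta_{ij},\qquad c_j'(i)=c_j''(i)=0.
\end{equation}
Indeed, there are $6(N+5)=2d+2$ conditions. Define
$$\cD=g'^2-gg'',\qquad \cN=g''^2-g'g''',$$
$$U_j=\sum_{l=0}^d(-1)^lc_{j,2l}\,\cN^{d-l}\cD^l g^{(2l)},\qquad
W_j=\sum_{l=0}^d(-1)^lc_{j,2l+1}\,\cN^{d-l}\cD^l g^{(2l+1)},$$
and $S_j=\cN U_j^2+\cD W_j^2$.
Every monomial of $S_j$ has degree $4d+4$ and total order $8d+4$.
Where $\cD$ and $\cN$ are positive, put $\mu=(\cN/\cD)^{1/2}$.
Separating real and imaginary parts gives
\begin{equation}\label{eq-S}
S_j=\cN^{2d+1}\Big|\sum_{l=0}^{2d+1}c_{j,l}(\ii\mu)^{-l}g^{(l)}\Big|^2.
\end{equation}

Let $\sigma_2,\ldots,\sigma_{N+5}$ be real trigonometric polynomials, and put
$$g=\cos M\xi+\varepsilon g_1,\qquad g_1=2\sum_{i=2}^{N+5}\sigma_i(\xi)\cos(iM\xi).$$
For large integers $M$, the function $g$ has mean zero.
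Fix $M$ and let $\varepsilon\to0$. In the $C^2$ norm, $\cD=M^2+O(\varepsilon)$,
$\cN=M^4+O(\varepsilon)$ and $\mu=M+O(\varepsilon)$.
The contribution of $\cos M\xi$ to the sum in \eqref{eq-S} is
$$\tfrac12c_j(M/\mu)e^{\ii M\xi}+\tfrac12c_j(-M/\mu)e^{-\ii M\xi},$$
which is $O(\varepsilon^3)$ in $C^2$ by \eqref{eq-herm}. Hence
\begin{equation}\label{eq-lim}
\lim_{\varepsilon\to0}\frac{S_j[g]}{\varepsilon^2M^{8d+4}}
=\Big|c_j\Big(\frac{\partial_\xi}{\ii M}\Big)g_1\Big|^2\quad\hbox{in }C^2.
\end{equation}
For $i=\pm2,\ldots,\pm(N+5)$, Taylor's formula and \eqref{eq-herm} give
$$c_j\Big(\frac{\partial_\xi}{\ii M}\Big)\big(\sigma_{|i|}e^{\ii\, iM\xi}\big)
=e^{\ii\, iM\xi}\,c_j\Big(i+\frac{\partial_\xi}{\ii M}\Big)\sigma_{|i|}
=e^{\ii\, iM\xi}\big(\delta_{ij}\sigma_j+M^{-3}R_{ij}\big),$$
where $R_{ij}$ is bounded in $C^2$ uniformly in $M$.
The right side of \eqref{eq-lim} is therefore
$$\Big|\sigma_j+M^{-3}\sum_ie^{\ii(i-j)M\xi}R_{ij}\Big|^2=\sigma_j^2+O(1/M)
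\quad\hbox{in }C^2.$$
The common factor $\varepsilon^2M^{8d+4}$ can be removed by multiplying $g$ by a constant.
Thus $(S_j[g])_j$ approximates any tuple $(\sigma_j^2)_j$, and hence any tuple of
positive smooth periodic functions.

Let $Y_j$ be $S_{j+2}-S_{N+5}$, for $j=0,\ldots,N+2$, multiplied by a common denominator of
all the coefficients. Any smooth periodic tuple becomes positive after adding a large
constant, so the $Y_j$ have the stated property.
\end{proof}

\subsection{Construct the forms}

Each monomial of $Y_j$ has even total order. Replace each factor $g^{(l)}$ by the tensor
$\nabla^lg$ of $l$th derivatives, and contract the indices in pairs in some fixed way.
This defines $Y_j[g]$ for functions on $\R^n$, for all $n$, and agrees with the old
definition when $g$ depends only on $x_1$.
Now take $g=\Delta^2v$, where $\Delta$ is the Laplacian.
Then $Y_j$ is homogeneous in the derivatives of $v$, of weight
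$$w=4(4d+4)+8d+4=72N+356.$$

Let $m\ge(w+2)(3w+2)$, which is the bound in Theorem \ref{th-2}.
Since $3w+2\equiv-1$ modulo $w+1$, there are integers $2\le\nu\le w+2$ and $l\ge0$ with
\begin{equation}\label{eq-m}
m=\nu(3w+2)+l(w+1).
\end{equation}
Define
$$\begin{array}{ll}
\Theta=|\nabla Y_{N+1}|^2+|\nabla Y_{N+2}|^2,\quad
&V=Y_0\,(Y_{N+1}\nabla Y_{N+2}-Y_{N+2}\nabla Y_{N+1}),\\[0.15cm]
\zeta_j=\Theta Y_j\quad(1\le j\le N),
&u=\dv V+V\cdot\nabla v+l\,V\cdot\nabla\Theta/\Theta,
\end{array}$$
and
\begin{equation}\label{eq-F}
F=\Theta^l\,L_\nu(u,\zeta,V\cdot\nabla\zeta).
\end{equation}
The variable $u$ enters $L_\nu$ only through $fu$, and $f=\Theta Y_r$.
So the denominator cancels, and both factors in \eqref{eq-F} are integer polynomials in $a$
and the derivatives of $v$, formed by complete contractions.

The weight of $\Theta$ is $2w+2$, that of $u$ and $\zeta_j$ is $3w+2$, and that of
$V\cdot\nabla\zeta_j$ is $2(3w+2)$. By \eqref{eq-m}, $F$ has weight $2m$.
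Thus $E(a)=p_t^{2m}F=E_0+aE_1+a^2E_2$, with isotropic integer forms $E_i$ that do not
depend on $n$.

We also write $F=F(\nabla v;g)$, regarding $F$ as a polynomial in the vector $\nabla v$
and in $g$ and its derivatives. It has degree at most two in $\nabla v$.
Counting degrees in the same way as weights, it is homogeneous in $g$ of degree
$D=(4d+4)(2l+6\nu)$.

\subsection{Proof of Theorem \ref{th-2}}

\subsubsection{The case $\dist(a,\A)\ge1/2$}

Put $P=p_t\Theta^l$, so that $u=\dv(PV)/P$ on $\{P>0\}$.
The field $V$ need not be complete, so we cut it off.
Let $\chi$ be smooth, compactly supported, and equal to $1$ near the origin, and let
$\chi_R(x)=\chi(x/R)$. Lemma \ref{lm-sound}, applied to $\chi_RV$, gives
$$\int_{\R^n}p_t\,\Theta^l\,
L_\nu(\chi_Ru+V\cdot\nabla\chi_R,\ \zeta,\ \chi_RV\cdot\nabla\zeta)\,\dd x\ge0.$$
Here the integrand vanishes where $P=0$.
It is $p_t$ times a fixed polynomial in $\chi_R$, $\nabla\chi_R$ and the derivatives of $v$.
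By Lemma \ref{lm-int}, all terms are integrable and dominated convergence applies as
$R\to\infty$. We obtain $\int p_tF\ge0$, so $E(a)$ is valid.

\subsubsection{The case $a\in\A$}

By Lemma \ref{lm-model} and \eqref{eq-slack} with a small $b_0>0$, there is a smooth
periodic curve $\zeta^*$ for which $L_\nu(0,\zeta^*,(\zeta^*)')$ is a negative constant.
By Lemma \ref{lm-dec}, there is a sequence of smooth periodic functions $g(x_1)$ of mean
zero along which
$$(Y_0,\ Y_1,\ldots,Y_N,\ Y_{N+1},\ Y_{N+2})\to(1,\ \zeta^*(x_1),\ \cos x_1,\ \sin x_1)
\quad\hbox{in }C^2.$$
Then $\Theta\to1$, $V\to(1,0,\ldots,0)$ and $\zeta\to\zeta^*$ in $C^1$.
In particular, $\dv V+lV\cdot\nabla\Theta/\Theta\to0$ uniformly.
So we can fix a member $g_*$ of the sequence and $c_0>0$ with
\begin{equation}\label{eq-neg}
F(0;g_*)\le-c_0\quad\hbox{everywhere}.
\end{equation}

Since $g_*$ has mean zero, it is the fourth derivative of a smooth periodic function
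$\varphi$. Let $X$ have density proportional to
$\gamma_\tau(x)(1+\varepsilon\varphi(x_1))$, and let $t$ and $\theta$ be as in
Lemma \ref{lm-per}. Fix $\tau$ and let $\varepsilon\to0^+$.
By \eqref{eq-pt}, uniformly in $x$,
$$\frac{p_t}{\gamma_{\tau+t}}\to1,\qquad \nabla v+\frac{x}{\tau+t}\to0,\qquad
\frac{\Delta^2v}{\varepsilon}\to g_\tau(x):=\theta^4(g_**\gamma_{\theta t})(\theta x_1),$$
and the last limit holds with all derivatives. By homogeneity in $g$,
\begin{equation}\label{eq-eps}
\lim_{\varepsilon\to0^+}\varepsilon^{-D}\,\I_{E(a)}(p_t)
=\int_{\R^n}\gamma_{\tau+t}(x)\,F\Big(-\frac{x}{\tau+t};g_\tau\Big)\,\dd x.
\end{equation}

Now let $\tau\to\infty$. Then $\theta\to1$ and $\theta t\to0$, so
$\partial_1^jg_\tau(x)-g_*^{(j)}(\theta x_1)\to0$ uniformly for each $j$.
The first two moments of $|x|/(\tau+t)$ under $\gamma_{\tau+t}$ tend to zero.
By \eqref{eq-neg}, the right side of \eqref{eq-eps} is negative for large $\tau$.

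Fix such a $\tau$. For small $\varepsilon>0$ we have $\I_{E(a)}(p_t)<0$.
The Hessian of the log-density of $X$ is $-I/\tau+O(\varepsilon)$, uniformly in $x$, so
this density is log-concave for small $\varepsilon$.
Theorem \ref{th-2} is proved.

\section{Conclusion and discussion}

We have shown that, apart from $m=1$ and at most finitely many other pairs $(m,n)$,
the problem treated by the procedure of \cite{GYG2020} has no decision algorithm.

This limits what can be gained by improving that procedure.
For a pair $(m,n)$ covered by Corollary \ref{cor} (i), the valid integer forms are not r.e.
So every sound mechanical search for proofs misses infinitely many of them, whether it
uses more constraints, rational multipliers, a hierarchy of SDPs, or other ideas.
In particular, if ZFC is consistent, there is a true Costa-type inequality of order two,
with integer coefficients, that ZFC cannot prove.
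Indeed, let $\A$ be the halting set. For each $a\in\A$, ZFC proves that $E(a)$ is invalid.
Hence the $a\in\N$ for which it proves $E(a)$ valid form an r.e.\ subset of the non-r.e.\
set $\N\setminus\A$.

For a single SDP, we have an explicit obstruction at $m=2$ and $n=38$.
Suppose the data of an SDP depend affinely on the coefficients of $E$.
By the Tarski--Seidenberg theorem, the forms for which it is feasible are a semialgebraic
set, however many auxiliary variables it has.
By Corollary \ref{cor} (iii), this set is not the cone of valid forms.

The results have limitations.
Our forms are built for the reduction, and we say nothing about the truth of any
individual $D(m,n)$.
The bounds on $m$ and $n$ are not optimized, and they do not cover the small pairs for
which computations were made in \cite{GYG2020}.
At order two, our forms are not isotropic, and we do not claim that the counterexamples
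are log-concave.
Finally, we treat only exact validity.
Two problems for further study are to find the smallest undecidable pairs $(2,n)$ and
$(m,1)$, and to determine whether best constants in \eqref{eq-valid} can always be
approximated by an algorithm.

\section*{Appendix A. Proofs of Lemmas \ref{lm-int}, \ref{lm-per} and \ref{lm-re}}

\begin{proof}[Proof of Lemma \ref{lm-int}]
Write $\partial^\alpha\gamma_t=h_\alpha\gamma_t$, where $h_\alpha$ is a polynomial.
For any law of $X$, with or without a density,
$$\frac{\partial^\alpha p_t(x)}{p_t(x)}=\mathbb{E}[h_\alpha(Z_t)\mid X_t=x].$$
By Jensen's inequality,
$\int p_t|\partial^\alpha p_t/p_t|^j\le\mathbb{E}|h_\alpha(Z_t)|^j$ for all $j\ge1$.
Since $F^2$ is a polynomial in these quotients, H\"older's inequality gives the bound,
with an explicit constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm-per}]
Formula \eqref{eq-pt} follows from the identity
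$\gamma_\tau(y)\gamma_t(x-y)=\gamma_{\tau+t}(x)\gamma_{\theta t}(y-\theta x)$.
Let $\tau\to\infty$. Then $\theta\to1$, and $q*\gamma_{\theta t}\to q$ uniformly with all
derivatives.
The substitution $y=\theta x$ turns $\gamma_{\tau+t}(x)\,\dd x$ into
$\gamma_{\theta\tau}(y)\,\dd y$.
The Gaussian factor in \eqref{eq-pt} contributes $-y/\tau$ to the gradient of $\log p_t$,
$-I/(\tau+t)$ to its Hessian, and nothing to higher derivatives.
All positive moments of $|y|/\tau$ under $\gamma_{\theta\tau}$ tend to zero. Hence
$$\I_E(p_t)=\frac{\int\gamma_{\theta\tau}\,qF[\log q]\,\dd y+o(1)}{\int\gamma_\tau q\,\dd y}
\longrightarrow\frac{\langle qF[\log q]\rangle}{\langle q\rangle},$$
where the limit follows by expanding the periodic functions in Fourier series.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm-re}]
Call $\pi(x)=\frac1M\sum_{i=1}^M\gamma_1(x-x^{(i)})$, with all $x^{(i)}\in\Q^n$, a
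{\em rational mixture}. It equals $p_{1/2}$ for an $X$ with a density.
We claim that $E$ is invalid if and only if $\I_E(\pi)<0$ for some rational mixture.

Only the forward implication needs proof. By scaling, assume $\I_E(p_1)<0$.
Approximate the law of $X$ weakly by empirical measures of finite lists of rational points.
The corresponding mixtures $\pi_j$ converge to $p_1>0$ locally uniformly with all
derivatives, since every derivative of $\gamma_1$ is bounded and Lipschitz.
They also form a tight family. By Lemma \ref{lm-int}, for every cube $\mathcal K$,
\begin{equation}\label{eq-tail}
\int_{\R^n\setminus\mathcal K}\pi_j\,|F[\log\pi_j]|\,\dd x
\le\Big(C(F,1)\int_{\R^n\setminus\mathcal K}\pi_j\,\dd x\Big)^{1/2}.
\end{equation}
So $\I_E(\pi_j)\to\I_E(p_1)$, which proves the claim.

For an integer form $E$ and a rational mixture $\pi$, the number $\I_E(\pi)$ can be computed
to any prescribed accuracy. On a cube the integrand is an explicit elementary function with
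a computable Lipschitz bound, and the tail is bounded by \eqref{eq-tail}.
Running through all mixtures and all accuracies, we detect a negative value if and only if
$E$ is invalid.
\end{proof}

\end{document}
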